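\documentclass[a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage[margin=2.7cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\SIW}{\mathcal{SIW}}
\newcommand{\CM}{\mathrm{CM}}
\newcommand{\HCM}{\mathrm{HCM}}
\newcommand{\w}{\boldsymbol{w}}

\begin{document}
\title{\textbf{Betweenness in mergeable weighted majority games and a stronger characterization of the Colomer-Martínez power index}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Armijos-Toro, Alonso-Meijide and Mosquera characterized the Colomer-Martínez power index by efficiency, null player, weighted symmetry, and an explicit averaging formula for merged games. We prove that, on the class of all weighted majority games (proper or not, with arbitrary finite sets of players), this formula can be replaced by three of its consequences. The main one is ordinal: the power of a group in a merged game lies between its least and its greatest power in the components. The other two say that players of weight zero are irrelevant and that, if a game has just two minimal winning coalitions and one is a singleton, both have the same power. For a fixed set of players, the remaining properties determine the index up to an error of $24m/z$ in a game with $m$ minimal winning coalitions and $z\geq1$ players of weight zero. We also obtain a parallel characterization of the Holler-Colomer-Martínez power index and characterize a family that contains both indices. Finally, we show that both the formula and its ordinal substitute must be imposed on mergers of $2^{(1-o(1))n}$ games in order to determine the Colomer-Martínez power index for $n$ players.
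\end{abstract}

\section{Introduction}

A power index summarizes how influence is distributed in a voting body. Different indices give different answers, and axiomatic characterizations help to choose among them. A characterization is most useful when its properties can be judged without knowing the formula that they will single out.

Several indices are built from minimal winning coalitions. The Deegan-Packel power index \citep{DP} divides one unit equally within each of them, and the Public Good power index \citep{Holler} counts those to which a player belongs. For weighted majority games, the Colomer-Martínez power index \citep{CM} divides each unit in proportion to the weights. The Holler-Colomer-Martínez power index \citep{AAM} is the corresponding weighted version of the Public Good power index.

All four indices have been characterized through mergeability \citep{DP,HP,AAM}. For the two weighted indices, the only characterizations known to us are those of \citet{AAM}. Their main theorem uses efficiency, null player and weighted symmetry to fix the index on games with one minimal winning coalition. A fourth property, DPMw, states that the index of a merged game is the average of the indices of its components, with coefficients proportional to their numbers of minimal winning coalitions. When every component has one minimal winning coalition, this is the formula that defines the index. Those authors acknowledge that such a property is hard to justify.

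The main objective of this paper is to derive the formula instead of assuming it. We use \emph{betweenness}: a merger cannot make a group of players stronger than it is in every component, or weaker than it is in every component. We also require that players of weight zero be irrelevant, and we keep one elementary case of DPMw, in which a single coalition competes with a single player. Under the first three properties of \citet{AAM}, each of these requirements follows at once from DPMw. Our characterization (Theorem \ref{th:cm}) therefore implies theirs, on the same domain. It rests on an estimate for a fixed set of players (Theorem \ref{th:finite}). The Holler-Colomer-Martínez power index is characterized by the same properties, except for the elementary case (Theorem \ref{th:hcm}). If weighted symmetry and the elementary case are replaced by anonymity and positivity, one obtains exactly the indices that add positive scores over the minimal winning coalitions and then normalize (Theorem \ref{th:all}).

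Replacing an algebraic property by an ordinal one follows the example of \citet{Young} for the Shapley value. \citet{LF} characterized the Deegan-Packel power index by a monotonicity property, which still contains the numbers of minimal winning coalitions as coefficients. Our betweenness is a version of the classical internality of means and of the averaging condition of \citet{Bolker}. The closest results in spirit are those of \citet{BGSS} and \citet{HO}. They show, under richness assumptions, that a rule is a weighted average if its value on every union of two disjoint collections is a strict convex combination of its values on the two parts. These theorems do not apply here. Betweenness does not ask for a convex combination and, more importantly, a weighted majority game need not be a merger of two others. Indeed, even DPMw fails to determine the index for $n$ players unless it is imposed on mergers of $2^{n-O(\sqrt n\log n)}$ games (Theorem \ref{th:arity}).

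Our method is to add players who can win alone. They serve as units of measurement, much like the standard sequences of \citet{KLST}, and we compare two ways of distributing them among the components of a merger. The method uses improper games and arbitrarily large sets of players, both of which belong to the domain of \citet{AAM}. Unlike their argument, ours needs both features, as is shown in Section \ref{sec:cm}.

Section \ref{sec:pre} fixes the notation, and Section \ref{sec:bet} introduces betweenness. The Colomer-Martínez power index is characterized in Section \ref{sec:cm}. Section \ref{sec:hcm} treats the Holler-Colomer-Martínez power index and the general family. Section \ref{sec:ec} illustrates the method on the National Assembly of Ecuador, and Section \ref{sec:con} concludes.

\section{Preliminaries}\label{sec:pre}

Sets of players are finite subsets of $\N$. For $x\in\R^N$ and $T\subseteq N$, we write $x_T=\sum_{i\in T}x_i$, and $\mathbf 1^T$ denotes the indicator vector of $T$.

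A \emph{weighted majority game} on $N$ is a pair $G=[q;\w]$ with $q>0$, $\w\in\R^N_+$ and $w_N\geq q$. The class of these games is $\SIW(N)$, and $\SIW$ is the union of these classes over all $N$. A coalition $S$ is \emph{winning} if $w_S\geq q$, and \emph{losing} otherwise. The set of inclusion-minimal winning coalitions is $M(G)$, and $M_i(G)=\{S\in M(G):i\in S\}$. A player $i$ is \emph{null} if $M_i(G)=\emptyset$, \emph{absent} if $w_i=0$, \emph{present} if $w_i>0$, and a \emph{passer} if $w_i\geq q$. Absent players are null. A game is \emph{proper} if it has no two disjoint winning coalitions. Properness is not assumed.

A \emph{power index} $f$ assigns a vector $f(G)\in\R^N$ to each game $G\in\SIW(N)$. The \emph{Colomer-Martínez} and \emph{Holler-Colomer-Martínez power indices} are given by
\[
\CM_i(G)=\frac1{|M(G)|}\sum_{S\in M_i(G)}\frac{w_i}{w_S},
\qquad
\HCM_i(G)=\frac{\sum_{S\in M_i(G)}w_i}{\sum_{S\in M(G)}w_S}.
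\]

The following notions are due to \citet{AAM}. Let $p\geq2$ and let $G^k=[q^k;\w^k]\in\SIW(N)$ for $k=1,\dots,p$. Their \emph{WM-union} is the game $G$ with quota $\min_kq^k$ and weights $w_i=\max_kw_i^k$. The games are \emph{WM-mergeable} if
\begin{enumerate}
\item[(i)] their quotas coincide,
\item[(ii)] the nonzero weights of each player coincide,
\item[(iii)] a coalition that is losing in every $G^k$ is losing in $G$, and
\item[(iv)] $|M(G)|=\sum_k|M(G^k)|$.
\end{enumerate}
In this case we call $G^1,\dots,G^p$ a \emph{split} of $G$, and each $G^k$ a \emph{component}. Consider the following properties of a power index $f$.

\begin{description}
\item[EFF:] (\emph{efficiency}) $f_N(G)=1$ for every $G\in\SIW(N)$.
\item[NP:] (\emph{null player}) $f_i(G)=0$ whenever $i$ is null in $G$.
\item[SYMw:] (\emph{weighted symmetry}) $w_jf_i(G)=w_if_j(G)$ whenever $M(G)=\{S\}$ and $i,j\in S$.
\item[DPMw:] (\emph{DP weighted mergeability}) $|M(G)|f(G)=\sum_k|M(G^k)|f(G^k)$ for every split $G^1,\dots,G^p$ of $G$.
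\end{description}

\begin{theorem}[{\citealp[Theorem 4.1]{AAM}}]\label{th:old}
A power index on $\SIW$ satisfies EFF, NP, SYMw, and DPMw if and only if it is $\CM$.
\end{theorem}

Their Theorem 5.1 characterizes $\HCM$ in the same way. It replaces DPMw by the property HCMw, in which the coefficient $|M(H)|$ of each game $H$ becomes $\sum_{S\in M(H)}w_S$.

Note that EFF, NP, and SYMw give
\begin{equation}\label{eq:una}
f_T(U)=\frac{w_{T\cap S}}{w_S}\qquad\text{for all }T\subseteq N,\text{ whenever }M(U)=\{S\}.
\end{equation}

\section{Betweenness in mergeable weighted majority games}\label{sec:bet}

We first describe splits in terms of coalitions. If $A$ is winning in $G$, let $G|_A$ be the game obtained by setting the weights outside $A$ to zero. Then $M(G|_A)=\{S\in M(G):S\subseteq A\}$.

\begin{lemma}\label{lem:split}
Let $p\geq 2$. The games $G^1,\dots,G^p$ form a split of $G$ if and only if $G^k=G|_{A_k}$ for winning coalitions $A_1,\dots,A_p$ such that every present player belongs to some $A_k$ and every $S\in M(G)$ is contained in exactly one $A_k$.
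\end{lemma}

\begin{proof}
Games with WM-union $G$ satisfy (i) and (ii) exactly when they have the form $G|_{A_k}$, with the sets $A_k$ covering the present players. For such games, (iii) says that each $S\in M(G)$ lies in at least one $A_k$. Given this, (iv) says that none lies in two of them.
\end{proof}

Let $P$ be a set of players who are absent from $G=[q;\w]$. We denote by $G+P$ the game in which they receive weight $q$ and the other weights are unchanged. Thus $M(G+P)=M(G)\cup\{\{j\}:j\in P\}$. For $P\neq\emptyset$, let $K_P$ be the game with quota $q$ in which the members of $P$ have weight $q$ and all other players are absent. The quota will be clear from the context. Lemma \ref{lem:split} yields three kinds of splits.

\begin{enumerate}
\item[(S1)] Let $M(G)=\{S_1,\dots,S_m\}$ with $m\geq2$, and let $D$ be the set of null players. The games $U^k=G|_{S_k\cup D}$ satisfy $M(U^k)=\{S_k\}$ and form a split of $G$. This is the split used by \citet{AAM}.
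\item[(S2)] The games $G$ and $K_P$ form a split of $G+P$.
\item[(S3)] If $G^1,\dots,G^p$ is a split of $G$ and $P$ is the disjoint union of $P_1,\dots,P_p$, then $G^1+P_1,\dots,G^p+P_p$ is a split of $G+P$.
\end{enumerate}

Next, two properties shared by all our characterizations are introduced.

\begin{description}
\item[BET:] $f$ satisfies \emph{betweenness} if, for every split $G^1,\dots,G^p$ of a game $G\in\SIW(N)$ and every $T\subseteq N$,
\[
\min_k f_T(G^k)\leq f_T(G)\leq\max_k f_T(G^k).
\]
\item[ABS:] $f$ satisfies the \emph{absent player} property if enlarging the set of players by players of weight zero does not change the power of the original players.
\end{description}

The components of a split can be seen as sittings of a parliament, each attended by some of the parties. BET says that a group holding at least a given share of the power in every sitting holds at least that share in the full parliament, and likewise with ``at most''. It says nothing about the relative importance of the sittings. ABS is a weak form of the null player out property of \citet{DH}.

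By (\ref{eq:una}) and (S1), an index that satisfies EFF, NP, SYMw, and BET is nonnegative. The next example shows that BET is a real restriction.

\begin{example}
The game $[2;1,1,2,2,2,2]$ splits into $[2;1,1,2,0,0,0]$ and $[2;0,0,0,2,2,2]$. Let $T=\{1,2,4\}$. The Colomer-Martínez power index gives $T$ the shares $1/2$ and $1/3$ in the components, and $2/5$ in their union. The index of \citet{SS} gives $T$ the share $1/3$ in both components, but only $3/10$ in their union, so it violates BET.
\end{example}

\section{Characterization of the Colomer-Martínez power index}\label{sec:cm}

Both $\CM$ and $\HCM$ satisfy EFF, NP, SYMw, ABS, and BET, so a further property is needed to separate them. It is enough to consider games in which one coalition competes with one passer.

\begin{description}
\item[RIV:] $f$ satisfies the \emph{equal rivals} property if $f_j(G)=f_S(G)$ whenever $G$ has exactly two minimal winning coalitions, $S$ and $\{j\}$.
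\end{description}

The first result concerns a fixed set of players and does not use ABS.

\begin{theorem}\label{th:finite}
Let $N$ be a set of players and let $f$ be a power index on $\SIW(N)$ that satisfies EFF, NP, SYMw, RIV, and BET. If $G\in\SIW(N)$ has $z\geq1$ absent players, then
\[
|f_T(G)-\CM_T(G)|\leq\frac{24\,|M(G)|}{z}\qquad\text{for all }T\subseteq N.
\]
\end{theorem}

\begin{proof}
Recall that $f$ is nonnegative and satisfies (\ref{eq:una}). In Steps 1--3, $U$ is a game with $M(U)=\{S\}$, and $P$ is a set of $r$ players absent from $U$, where $r$ is odd.

\medskip\noindent\emph{Step 1. For each $j\in P$, $f_j(U+P)=f_S(U+P)=1/(r+1)$.}

The game $U+P$ has $r+1$ minimal winning coalitions, and they are pairwise disjoint. If $r=1$, the claim follows from EFF, NP, and RIV. If $r\geq3$, choose any half of these coalitions and pair them with the other half. Restrict $U+P$ to each pair, attaching the null players to the pair that contains $S$. By Lemma \ref{lem:split}, this is a split. By EFF, NP, and RIV, the union of the chosen coalitions has power $1/2$ in every component. By BET, it has power $1/2$ in $U+P$. Exchanging a chosen coalition for an unchosen one shows that all $r+1$ coalitions have the same power, and the claim follows.

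In particular, $f(K_R)$ is uniform on $R$ whenever $|R|$ is even.

\medskip\noindent\emph{Step 2. If $r\geq3$ and $|N|\geq2r+2$, then}
\begin{equation}\label{eq:odd}
f_B(K_P)\leq\frac{|B|}{r}+\frac1{r^2-1}\qquad\text{for all }B\subseteq P.
\end{equation}

Let $h=(r-1)/2$ and take $Q\subseteq N\setminus P$ with $|Q|=r+2$. Let $B_0$ consist of the $h$ most powerful members of $P$ in $K_P$, and let $C$ consist of the $h+1$ most powerful members of $Q$ in $K_Q$. By Step 1,
\[
f_{B_0\cup C}(K_{P\cup Q})=\frac r{2r+2}<\frac{h+1}{r+2}\leq f_C(K_Q).
\]
Hence BET, applied to the split $K_P,K_Q$, forces $f_{B_0}(K_P)\leq r/(2r+2)$.

For $a=0,\dots,r$, let $e(a)=\max\{f_B(K_P):B\subseteq P,\ |B|=a\}-a/r$. We have just shown that $e(h)\leq1/(2r(r+1))$. The sequence $e$ is concave and $e(0)=e(r)=0$. Since $h\leq r-h$, this gives $e(h)\geq(h/r)e(a)$ for every $a$. Therefore $e(a)\leq1/(r^2-1)$.

\medskip\noindent\emph{Step 3. If $r\geq3$ and $|N|\geq2r+2$, then}
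\begin{equation}\label{eq:atom}
f_{T\cup B}(U+P)\leq\frac{f_T(U)+\frac2{r-1}+|B|}{r+1}\qquad\text{for all }T\subseteq N\setminus P,\ B\subseteq P.
\end{equation}

Let $a=\lceil rf_T(U)\rceil$ and take $C\subseteq P$ with $|C|=a$. Apply BET to the group $T\cup C$ and the split $U,K_P$. By Steps 1 and 2,
\[
f_T(U+P)+\frac a{r+1}\leq\max\{f_T(U),f_C(K_P)\}\leq\frac ar+\frac1{r^2-1}.
\]
Thus $(r+1)f_T(U+P)\leq a/r+1/(r-1)\leq f_T(U)+2/(r-1)$. Adding $f_B(U+P)=|B|/(r+1)$ gives (\ref{eq:atom}).

\medskip\noindent\emph{Step 4. Comparison of the splits (S2) and (S3).}

Let $m=|M(G)|$. If $m=1$, the theorem follows from (\ref{eq:una}), and if $z<24m$, it is trivial. Otherwise, let $L$ be the largest power of two with $2mL\leq z$. Then $L\geq8$ and $6/L<24m/z$. By EFF and passage to complements, it suffices to prove that $f_T(G)\leq\CM_T(G)+6/L$ for every $T$. By NP, we may assume that $T$ contains no absent player.

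Let $U^1,\dots,U^m$ be the split (S1), and put $x_k=f_T(U^k)$. By (\ref{eq:una}), the mean of these numbers is $x=\CM_T(G)$. Suppose that $f_T(G)>x+6/L$. Choose odd integers $a,u_1,\dots,u_m$ such that
\[
Lx+4\leq a<Lx+6,\qquad a-Lx_k-4\leq u_k<a-Lx_k-2,
\]
and let $c=a/L$. Then $c<f_T(G)\leq1$, so that
\[
4\leq a\leq L-1,\qquad -L\leq u_k<L,\qquad \sum_ku_k\geq m(a-Lx-4)\geq0.
\]
Since $a$ is invertible modulo $L$, there is an integer $r_k$ with $L\leq r_k<2L$ for which
\[
b_k=\frac{u_k+ar_k}{L}=\frac{u_k}L+cr_k
\]
is an integer. As $u_k$ is odd and $L$ is even, $r_k$ is odd, and so $r_k-1\geq L$. Moreover, $b_k\geq a-1\geq0$ and $b_k<1+r_k-r_k/L\leq r_k$.

Take a set $P$ of $\sum_kr_k<2mL\leq z$ players absent from $G$, and let $B$ consist of its $\sum_kb_k$ most powerful members in $K_P$. Then $f_B(K_P)\geq\sum_kb_k/\sum_kr_k\geq c$. Since also $f_T(G)>c$, BET and (S2) give
\begin{equation}\label{eq:lower}
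f_{T\cup B}(G+P)\geq c.
\end{equation}

Now partition $P$ into sets $P_k$ with $|P_k|=r_k$ and $|P_k\cap B|=b_k$. Step 3 applies to $U^k$ and $P_k$, because $|N|\geq4L\geq2r_k+2$. Together with NP, it gives
\[
f_{T\cup B}(U^k+P_k)\leq\frac{x_k+\frac2L+\frac{u_k}L+cr_k}{r_k+1}<\frac{c+cr_k}{r_k+1}=c
\]
for every $k$. By BET and (S3), $f_{T\cup B}(G+P)<c$, which contradicts (\ref{eq:lower}).
\end{proof}

The characterization now follows.

\begin{theorem}\label{th:cm}
A power index on $\SIW$ satisfies EFF, NP, SYMw, RIV, ABS, and BET if and only if it is the Colomer-Martínez power index.
\end{theorem}

\begin{proof}
\emph{Existence.} The definition of $\CM$ gives EFF, NP, SYMw, RIV, and ABS directly. By Lemma \ref{lem:split}, a split partitions $M(G)$ and preserves the weights within each minimal winning coalition. Hence $\CM(G)$ is a convex combination of the vectors $\CM(G^k)$, and BET holds.

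\emph{Uniqueness.} Let $f$ satisfy the six properties, and let $G\in\SIW(N)$ and $i\in N$. By ABS, adding $z$ absent players changes neither $f_i(G)$ nor $\CM_i(G)$. Theorem \ref{th:finite} then gives $|f_i(G)-\CM_i(G)|\leq24|M(G)|/z$ for every $z\geq1$.
\end{proof}

Theorem \ref{th:cm} contains the uniqueness statement of Theorem \ref{th:old}. Indeed, let $f$ satisfy EFF, NP, SYMw, and DPMw. Then BET holds because the coefficients in DPMw are positive and, after division by $|M(G)|$, add up to one. RIV follows from DPMw for a single split into two components. ABS holds because absent players alter neither (\ref{eq:una}) nor the coefficients of the split (S1).

None of the six properties in Theorem \ref{th:cm} can be omitted. Each index below violates the indicated property and satisfies the other five. The \emph{copies} of a game are the game itself and those obtained from it by adding absent players, who are given power zero.

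\begin{description}
\item[EFF:] The index $2\cdot\CM$.

\item[NP:] Modify $\CM$ by assigning $(2,-1)$ to the copies of the game $[2;2,1]$ on $\{1,2\}$. Only BET needs checking. These games have no split, and at most one of them occurs in any split. In that component, the power of a group is unchanged, or moves from $1$ to $2$, or moves from $0$ to $-1$. Its power in the other components lies in $[0,1]$, so the interval allowed by BET can only grow.

\item[SYMw:] The Deegan-Packel power index, obtained by replacing $w_i/w_S$ with $1/|S|$ in the definition of $\CM$.

\item[RIV:] The index $\HCM$ (see Theorem \ref{th:hcm}).

\item[ABS:] Modify $\CM$ only at the game $[2;1,1,1]$ on $\{1,2,3\}$, assigning $(\frac12,\frac14,\frac14)$. A game without absent players is never a component, and the only split of this game is (S1). The new vector is the mean of $(\frac12,\frac12,0)$ and $(\frac12,0,\frac12)$, so BET holds.

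\item[BET:] Modify $\CM$ by assigning $(\frac12,\frac14,\frac14)$ to the copies of the game $[1;1,1,1]$ on $\{1,2,3\}$. The other five properties are clear, so BET fails by Theorem \ref{th:cm}.
\end{description}

The last index does satisfy BET for groups with one member. In a split of a modified game, each of the three players has power $0$ in one component and at least $1/2$ in another. When a modified game is a component, each of them has power at most $1/4$ in the union and $0$ in the other components. Thus betweenness for individual players would not suffice.

Improper games are also needed. A copy of $[2;1,1,1]$ is never a component of a proper game, since any further minimal winning coalition would be disjoint from one of its three winning pairs. Assigning $(\frac12,\frac14,\frac14)$ to all these copies therefore gives a second index with the six properties on the class of proper games.

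Finally, one may ask whether mergers of two games, or of few games, would be enough, as in the classical characterizations. A split of an $n$-player game has fewer than $2^n$ components. The next theorem shows that almost this many are required, in Theorem \ref{th:old} as well as in Theorem \ref{th:cm}. The splits in its proof are clique partitions of a complete uniform hypergraph, a subject studied by \citet{AMMV}, and the count of lines is a standard one for finite linear spaces.

\begin{theorem}\label{th:arity}
Let $n\geq5$ and let
\[
\kappa_n=\binom n{\lfloor n/2\rfloor}n^{-\lceil\sqrt n\rceil}=2^{\,n-O(\sqrt n\log n)}.
\]
There is a power index on $\SIW$ that differs from $\CM$ at a game with $n$ players, satisfies EFF, NP, SYMw, RIV, and ABS, and satisfies DPMw and BET for all splits with fewer than $\kappa_n$ components.
\end{theorem}

\begin{proof}
Let $h=\lfloor n/2\rfloor+2\leq n-1$, and let $E=[h;1,\dots,1]$ on $N_0=\{1,\dots,n\}$. First, it is shown that every split of $E$ has at least $\kappa_n$ components.

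Let $A_1,\dots,A_p$ be as in Lemma \ref{lem:split}. Each set of $h$ players lies in exactly one $A_k$, and $h\leq|A_k|<n$. Fix $R\subseteq N_0$ with $|R|=h-2$, and call the sets $A_k\setminus R$ with $R\subseteq A_k$ \emph{lines}. Any two players of $N_0\setminus R$ lie on exactly one line, and no line contains all of $N_0\setminus R$. Take a smallest line, of size $\ell$, and a player $j\in N_0\setminus R$ outside it. The $\ell$ lines joining $j$ to its members are distinct and meet only in $j$. Hence $1+\ell(\ell-1)\leq n$, and so $\ell\leq\lceil\sqrt n\rceil$.

Thus each of the $\binom n{h-2}$ sets $R$ lies in some $A_k$ with $|A_k|\leq h-2+\lceil\sqrt n\rceil$. Such an $A_k$ contains at most $n^{\lceil\sqrt n\rceil}$ sets of size $h-2$. Therefore $p\geq\kappa_n$.

Now say that $G$ \emph{extends} $E$ if its quota is $h$ and all members of $N_0$ are players of weight $1$ in it. Define
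\[
f(G)=\CM(G)+\frac{\mathbf 1^{\{1\}}-\mathbf 1^{\{2\}}}{h\,|M(G)|}
\]
if $G$ extends $E$, and $f(G)=\CM(G)$ otherwise. A game that extends $E$ has more than two minimal winning coalitions, and players $1$ and $2$ are not null in it. Hence $f$ satisfies EFF, NP, SYMw, RIV, and ABS.

Consider a split of a game $G$, given by $A_1,\dots,A_p$ with $p<\kappa_n$. If $G$ does not extend $E$, no component does. If $G$ extends $E$, each set of $h$ players of $N_0$ lies in exactly one of the sets $A_k\cap N_0$. If two or more of these sets had at least $h$ members, those sets would define a split of $E$ with fewer than $\kappa_n$ components. So only one of them does, it equals $N_0$, and exactly one component extends $E$. In both cases the identity in DPMw passes from $\CM$ to $f$, and it implies the inequalities in BET.
\end{proof}

\section{The Holler-Colomer-Martínez power index and scoring indices}\label{sec:hcm}

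In this section an averaging formula is derived without SYMw or RIV. Its coefficients are read off from the index itself.

Call a power index on $\SIW$ \emph{regular} if it is nonnegative, satisfies EFF, ABS, and BET, and gives $1/2$ to each of the two passers in every game $K_{\{i,j\}}$. By EFF and ABS, absent players receive zero, and the set of players can be enlarged freely. A member of $\N$ is \emph{new} for a game if it is not a present player of that game.

\begin{definition}
Let $f$ be regular. A game $H$ has \emph{mass} $\mu\in(0,\infty)$ if $f_j(H+\{j\})=1/(1+\mu)$ for every new player $j$.
\end{definition}

\begin{lemma}\label{lem:mass}
Let $f$ be regular, let $H$ be a game whose set of present players is $A$, and let $P$ be a finite set of new players.
\begin{enumerate}
\item[(a)] If $P\neq\emptyset$, then $f(K_P)$ is uniform on $P$.
\item[(b)] $f_T(H+P)=f_T(H)\,f_A(H+P)$ for all $T\subseteq A$.
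\item[(c)] If $H$ has mass $\mu$, then $f(H+P)=\bigl(\mu f(H)+\mathbf 1^P\bigr)/(\mu+|P|)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $r=|P|$. If $r$ is even, the pairing argument in Step 1 of Theorem \ref{th:finite} applies, with components of the form $K_{\{i,j\}}$. For general $r$, suppose that $f_j(K_P)>1/r$ for some $j\in P$. Choose positive integers $b,s$ with $r+s$ even and $1/r<b/s\leq f_j(K_P)$. Let $Q$ be a set of $s$ players outside $P$, and let $B$ consist of its $b$ most powerful members in $K_Q$. The group $\{j\}\cup B$ has power at least $b/s$ in both $K_P$ and $K_Q$. By BET and the even case, $(1+b)/(r+s)\geq b/s$. This means that $1/r\geq b/s$, a contradiction.

\medskip
(b) We first prove an approximate version. Let $Q$ be a set of $s\geq1$ new players and let $y=f(H+Q)$. We claim that
\begin{equation}\label{eq:approx}
|y_T-f_T(H)\,y_A|\leq\frac{y_A}s\qquad\text{for all }T\subseteq A.
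\end{equation}
Let $b=\lfloor sf_T(H)\rfloor$, and let $B$ consist of the $b$ least powerful members of $Q$ in $H+Q$. Then $y_B\leq(b/s)(1-y_A)$. By (a), BET, and (S2), $y_T+y_B\geq b/s$. Hence $y_T\geq(b/s)y_A\geq(f_T(H)-1/s)y_A$. The same inequality for $A\setminus T$ completes the proof of (\ref{eq:approx}).

Part (b) is trivial if $P=\emptyset$. Otherwise, take a set $Q$ of $s$ players new for $H+P$, and now let $y=f(H+(P\cup Q))$ and $\lambda=y_{A\cup P}$. By (a) and BET for the split $H,K_{P\cup Q}$, we have $y_Q\leq s/(|P|+s)<1$, so $\lambda>0$. Applying (\ref{eq:approx}) to $H+P$ and $Q$, and then to $H$ and $P\cup Q$, gives
\[
\Bigl|\frac{y_T}\lambda-f_T(H+P)\Bigr|\leq\frac1s,\qquad
\Bigl|\frac{y_A}\lambda-f_A(H+P)\Bigr|\leq\frac1s,\qquad
\Bigl|\frac{y_T}\lambda-f_T(H)\frac{y_A}\lambda\Bigr|\leq\frac1s.
\]
Therefore $|f_T(H+P)-f_T(H)f_A(H+P)|\leq3/s$, and $s$ is arbitrary.

\medskip
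(c) Let $y=f(H+P)$ and $j\in P$. Part (b), applied to $H+\{j\}$ and $P\setminus\{j\}$, gives $y_j=(y_A+y_j)/(1+\mu)$, that is, $y_j=y_A/\mu$. By EFF, $y_A=\mu/(\mu+|P|)$. The coordinates in $A$ now follow from (b).
\end{proof}

\begin{theorem}\label{th:avg}
Let $f$ be a regular power index, and let $G^1,\dots,G^p$ be a split of $G$ whose components have masses $\mu_1,\dots,\mu_p$. Then
\[
f(G)=\frac{\sum_k\mu_kf(G^k)}{\sum_k\mu_k}.
\]
\end{theorem}

\begin{proof}
Let $x$ be the right-hand side and suppose that $f(G)\neq x$. Both are probability vectors, so there are a present player $i$ and an irrational $c\in(0,1)$ with $x_i<c<f_i(G)$. The numbers $d_k=\mu_k(c-f_i(G^k))$ have a positive sum.

The numbers $b-cr$, for integers $0\leq b\leq r$, are dense in $\R$. Indeed, since $c$ is irrational, every bounded open interval contains numbers $b-cr$ with $b$ an integer and $r$ an arbitrarily large integer, and $0\leq b\leq r$ then holds because $0<c<1$. Hence there are integers $0\leq b_k\leq r_k$ with
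\[
b_k-cr_k<d_k\quad\text{for all }k,\qquad \sum_k(b_k-cr_k)>0.
\]
Take pairwise disjoint sets $P_k$ of $r_k$ players new for $G$, and subsets $B_k\subseteq P_k$ of size $b_k$. Let $P=\bigcup_kP_k$ and $T=\{i\}\cup\bigcup_kB_k$. By Lemma \ref{lem:mass}(c),
\[
f_T(G^k+P_k)=\frac{\mu_kf_i(G^k)+b_k}{\mu_k+r_k}<c\qquad\text{for all }k,
\]
so BET and (S3) give $f_T(G+P)<c$. On the other hand, $f_T(G)>c$ and, by Lemma \ref{lem:mass}(a), $f_T(K_P)=\sum_kb_k/\sum_kr_k>c$. Then BET and (S2) give $f_T(G+P)>c$, a contradiction.
\end{proof}

To obtain $\HCM$, only the treatment of the two rivals has to change.

\begin{description}
\item[RIVw:] $f$ satisfies the \emph{weighted rivals} property if $w_Sf_j(G)=w_jf_S(G)$ whenever $G$ has exactly two minimal winning coalitions, $S$ and $\{j\}$.
\end{description}

\begin{theorem}\label{th:hcm}
A power index on $\SIW$ satisfies EFF, NP, SYMw, RIVw, ABS, and BET if and only if it is the Holler-Colomer-Martínez power index.
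\end{theorem}

\begin{proof}
\emph{Existence.} The first five properties follow from the definition. By Lemma \ref{lem:split}, the numerator and the denominator of $\HCM_i$ are additive over the components of a split, which gives BET.

\emph{Uniqueness.} An index $f$ with these properties is regular and satisfies (\ref{eq:una}). In particular, it agrees with $\HCM$ on games with one minimal winning coalition. If $M(U)=\{S\}$ and $j$ is new, then EFF, NP, and RIVw give $f_j(U+\{j\})=q/(q+w_S)$. Thus $U$ has mass $w_S/q$. If $|M(G)|\geq2$, Theorem \ref{th:avg} and (S1) yield
\[
f_i(G)=\frac{\sum_{S\in M_i(G)}(w_S/q)(w_i/w_S)}{\sum_{S\in M(G)}w_S/q}=\HCM_i(G).\qedhere
\]
\end{proof}

As in Section \ref{sec:cm}, HCMw implies RIVw, ABS, and BET in the presence of EFF, NP, and SYMw. Hence Theorem \ref{th:hcm} strengthens Theorem 5.1 of \citet{AAM}. Next, both indices are placed in a larger family.

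\begin{definition}
A power index $f$ on $\SIW$ is a \emph{scoring index} if
\[
f_i(G)=\frac{\sum_{S\in M_i(G)}\sigma_i(S)}{\sum_{S\in M(G)}\sum_{j\in S}\sigma_j(S)},
\]
where the score $\sigma_i(S)>0$ depends only on $q$, on $w_i$, and on the multiset of the weights of the members of $S$.
\end{definition}

The scores $1/|S|$, $1$, $w_i/w_S$, and $w_i$ give the Deegan-Packel, Public Good, Colomer-Martínez, and Holler-Colomer-Martínez power indices, respectively. Two standard properties are used to characterize the family.

\begin{description}
\item[ANO:] $f$ satisfies \emph{anonymity} if renaming the players of a game by a bijection renames their powers accordingly.
\item[POS:] $f$ satisfies \emph{positivity} if $f_i(G)>0$ whenever $i$ is not null in $G$.
\end{description}

\begin{theorem}\label{th:all}
A power index on $\SIW$ satisfies EFF, NP, ANO, POS, ABS, and BET if and only if it is a scoring index.
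\end{theorem}

\begin{proof}
A scoring index clearly has the first five properties. It satisfies BET because its numerators and its denominator are additive over the components of a split.

Conversely, let $f$ have the six properties. Then $f$ is regular. For any game $H$ and any new player $j$, the number $f_j(H+\{j\})$ lies in $(0,1)$ by POS, and it does not depend on $j$ by ANO and ABS. So every game $H$ has a mass $\mu(H)$.

Let $M(U)=\{S\}$ and $U_0=U|_S$. We show that the null players of $U$ play no role. Let $j$ be new for $U$, and let $V$ be obtained from $U+\{j\}$ by making the members of $S$ absent. Then $U_0,V$ is a split of $U+\{j\}$, and $M(V)=\{\{j\}\}$. By EFF, NP, and ANO, $f(V)=\mathbf 1^{\{j\}}$ and $\mu(V)=1$. Lemma \ref{lem:mass}(c) and Theorem \ref{th:avg} give
\[
\frac{\mu(U)f(U)+\mathbf 1^{\{j\}}}{\mu(U)+1}=f(U+\{j\})=\frac{\mu(U_0)f(U_0)+\mathbf 1^{\{j\}}}{\mu(U_0)+1}.
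\]
Coordinate $j$ shows that $\mu(U)=\mu(U_0)$, and then $f(U)=f(U_0)$.

For $i\in S\in M(G)$, put $\sigma_i(S)=\mu(G|_S)f_i(G|_S)$. This number is positive by POS, and by ANO and ABS it depends only on the permitted data. Moreover, $\sum_{i\in S}\sigma_i(S)=\mu(G|_S)$. If $|M(G)|=1$, the previous paragraph gives the required formula. If $|M(G)|\geq2$, the formula follows from that paragraph and from Theorem \ref{th:avg} applied to (S1).
\end{proof}

The properties in Theorem \ref{th:hcm} are logically independent. For EFF, NP, ABS, and BET, the examples of Section \ref{sec:cm} work with $\HCM$ in place of $\CM$. For RIVw one can take $\CM$, and for SYMw the scoring index with $\sigma_i(S)=w_S/|S|$.

\section{The National Assembly of Ecuador}\label{sec:ec}

A numerical case shows how passers turn the wide intervals allowed by BET into narrow ones. \citet{AAM} model the National Assembly of Ecuador in May 2021 by
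\[
G=[70;49,27,18,18,12,13],
\]
where players $1$ and $2$ are the benches UNES and MUPP. This game splits into three sittings. UNES is absent from $G^1$, MUPP is absent from $G^2$, and only these two benches attend $G^3$.

Let $f$ have the properties of Theorem \ref{th:cm}, and suppose that we know only that it agrees with $\CM$ on the three sittings, with or without added passers. A direct use of BET gives $f_1(G)\leq49/76\approx0.6447$. Now add a set $P$ of six passers, distributed as in Table \ref{tab:ec}. Let $T$ consist of UNES and the three passers assigned to $G^1$.

\begin{table}[ht]
\centering
\begin{tabular}{c|cccc}
\hline
\textbf{Sitting} & $|M(G^k)|$ & $\CM_1(G^k)$ & $|P_k|$ & $\CM_T(G^k+P_k)$\\ \hline
$G^1$ & 4 & 0 & 3 & 0.4286\\
$G^2$ & 6 & 0.6174 & 2 & 0.4630\\
$G^3$ & 1 & 0.6447 & 1 & 0.3224\\ \hline
\end{tabular}
\caption{Three sittings of the Assembly, before and after adding passers.}\label{tab:ec}
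\end{table}

Since $T$ contains half of the passers, $f_T(K_P)=1/2$. The splits (S2) and (S3) give
\[
\min\{f_1(G),1/2\}\leq f_T(G+P)\leq0.4631,
\]
and hence $f_1(G)\leq0.4631$. With more passers, the argument of Theorem \ref{th:avg} brings this bound arbitrarily close to $\CM_1(G)\approx0.3954$.

\section{Conclusions and future work}\label{sec:con}

On the class of all weighted majority games, the averaging formulas DPMw and HCMw need not be postulated. Given efficiency, null player, weighted symmetry, and the irrelevance of absent players, they follow from betweenness and from the way power is divided between one coalition and one passer. That division is the only point on which the two characterizations differ. Table \ref{tab:sum} lists the properties used in each result.

\begin{table}[ht]
\centering
\begin{tabular}{r|ccc}
\hline
\textbf{Properties} & \textbf{CM} & \textbf{HCM} & \textbf{Scoring indices}\\ \hline
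EFF, NP, ABS, BET & \checkmark & \checkmark & \checkmark\\
SYMw & \checkmark & \checkmark & \\
RIV & \checkmark & & \\
RIVw & & \checkmark & \\
ANO, POS & & & \checkmark\\ \hline
\end{tabular}
\caption{Properties used in Theorems \ref{th:cm}, \ref{th:hcm}, and \ref{th:all}.}\label{tab:sum}
\end{table}

Three questions remain open. We do not know whether the order $|M(G)|/z$ in Theorem \ref{th:finite} is optimal, which indices appear when POS is dropped from Theorem \ref{th:all}, or which ordinal property could complement betweenness on the class of proper games.

\end{document}
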